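# Adaptive Conformal Inference Against Hindsight-Tuned Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Betting-based conformal predictors need no learning rate, and in experiments they come close to online gradient descent with a tuned one. Their theory, however, compares them only with a fixed radius. In this paper, we compare with the loss that gradient descent actually incurs when its learning rate $\eta$ and initial radius $u\ge0$ are chosen in hindsight. We construct one predictor whose excess pinball loss after $T$ rounds, on every sequence of scores, bounded or not, is at most
$$(1+o(1))\big(\sigma^2\eta T\Lambda+\sigma u\sqrt{2T\Lambda}\big),\qquad \sigma^2=\alpha(1-\alpha),\quad \Lambda\sim\ln(\eta T+u\sqrt T),$$
whenever $\ln\ln T\ll\Lambda\ll T$, where $\alpha$ is the miscoverage level. In this range, both constants are optimal among predictors with bounded regret against the zero radius. Long-term coverage holds if the scores grow subexponentially. The upper bound extends to nonincreasing learning rates and, given proximal steps, to convex Lipschitz losses on any Hilbert space. Already in two dimensions, no deterministic method that sees only a subgradient at its own prediction can attain it.

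## 1 Introduction

Prediction sets are a standard way of reporting the uncertainty of a forecast. When data arrive as a stream and their distribution may change, the size of the set has to be learned online. At time $t$, a model outputs $\hat Y_t$, and a conformal predictor outputs the interval $[\hat Y_t-s_t,\hat Y_t+s_t]$, which is empty if $s_t<0$. The score $S_t=|Y_t-\hat Y_t|$ is then revealed. For a level $\alpha\in(0,1)$, the first goal is long-term coverage:
$$\lim_{T\to\infty}\Big|\frac1T\sum_{t=1}^T\mathbf 1\{S_t>s_t\}-\alpha\Big|=0. \tag{1}$$
The second is a small cumulative pinball loss, where $\ell(s,S)=\max\{(1-\alpha)(S-s),\alpha(s-S)\}$.

The standard method is online gradient descent (OGD),
$$x_1=u,\qquad x_{t+1}=x_t-\eta\big(\alpha-\mathbf 1\{S_t>x_t\}\big), \tag{2}$$
which is sensitive to $\eta$. Podkopaev, Xu and Lee (2024) replaced it by a Krichevsky–Trofimov (KT) bettor and proved (1) for bounded scores. Their main empirical finding is that betting performs about as well as carefully tuned OGD.

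Parameter-free regret bounds do not explain this finding. They match the worst-case *bound* of tuned OGD against a fixed radius. Under distribution shift, OGD can be far better than every fixed radius, which is the reason for using it. Indeed, the KT predictor can lose $\Omega(T)$ on a stream where tuned OGD loses $O(T^{3/4})$ (Appendix A). We therefore ask how close a predictor without a learning rate can come to the *realized loss* of tuned OGD.

**Related Work.** Gradient methods for conformal inference go back to Gibbs and Candès (2021), and Bhatnagar et al. (2023) use a scale-free version (SF-OGD). Liu, Dobriban and Orabona (2026) give finite-time coverage rates for betting with polynomially growing scores, and Bharti et al. (2026) treat groups. For a fixed comparator $u$, the optimal parameter-free regret is of order $\|u\|\sqrt{T\ln(\|u\|\sqrt T)}$ (Streeter and McMahan, 2012; Orabona and Pál, 2016), with leading constant $\sqrt2$ (Zhang, Cutkosky and Paschalidis, 2022). This corresponds to the case $\eta=0$ of our results.

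Two existing tools apply when $\eta>0$. Expert aggregation over a grid of learning rates (Zaffran et al., 2022; Gibbs and Candès, 2024) competes with the runs on the grid, at a worst-case cost of $\sqrt T$ times the range of the losses. Without boundedness, two runs can be $\eta T$ apart, which gives $\eta T^{3/2}$. The dynamic regret bound of Jacobsen and Cutkosky (2022) is $\tilde O(\sqrt{(M^2+MP)T})$ for comparators of norm $M$ and path length $P$. For a run of OGD, it also gives $\eta T^{3/2}$. At the usual rate $\eta=T^{-1/2}$, these bounds are linear in $T$, whereas ours is $O(\sqrt T\ln T)$.

The closest work is by Han, Rakhlin and Sridharan (2013), who study regret against families of algorithms. They treat follow-the-regularized-leader for linear losses, and name gradient methods indexed by the step size as a direction for research. Koolen, van Erven and Grünwald (2014) compete with the best learning rate of Hedge, up to a polylogarithmic factor in the regret. They use monotonicity of the mix loss in the learning rate, of which our Lemma 1 contains an analogue.

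**Contributions.** We give a horizon-free algorithm that competes with every run of gradient descent with nonincreasing steps, for convex Lipschitz losses on a Hilbert space (Theorem 1). It yields a conformal predictor that also satisfies (1) for subexponentially growing scores (Theorem 2). For constant learning rates and $\ln\ln T\ll\Lambda\ll T$, we prove a lower bound with the same leading constants for every predictor with bounded regret against zero (Theorem 3). We also show that in two dimensions the usual deterministic reduction to linear losses cannot give our guarantee (Theorem 4).

## 2 Betting on the Learning Rate

Let $f_1,f_2,\dots$ be convex $1$-Lipschitz functions on a real Hilbert space $\mathcal H$. In round $t$, the learner outputs $w_t$ and then observes $f_t$. We assume that for known $\sigma\in(0,1]$ and $b\in\mathcal H$, all subgradients satisfy
$$\|g\|^2+\langle b,g\rangle\le\sigma^2. \tag{3}$$
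This always holds with $\sigma=1$ and $b=0$. For $f_t=\ell(\cdot,S_t)$, the subgradients lie in $[\alpha-1,\alpha]$, so (3) holds with $\sigma^2=\alpha(1-\alpha)$ and $b=1-2\alpha$.

**The Benchmark.** A *run* is any sequence
$$x_1=u,\qquad x_{t+1}=x_t-\eta_tg_t,\qquad g_t\in\partial f_t(x_t),\qquad \eta_1\ge\eta_2\ge\dots\ge0.$$
The starting point, the steps and the subgradients may all be chosen in hindsight. The *rate* $\eta$ of a run at horizon $T$ is the average of its first $\lfloor\sqrt T\rfloor$ step sizes. For (2), this is just the learning rate. We write
$$Z=\eta T+\|u\|\sqrt T,\qquad \Lambda=\ln\big((e+Z)\ln(eT)\big),$$
$$P_T(\eta,u)=\sigma^2\eta T\Lambda+\sigma\|u\|\sqrt{2T\Lambda},\qquad \xi=\min\Big\{1,\ \frac1{\sqrt\Lambda}+\frac{\ln\ln(eT)}{\Lambda}+\sqrt{\frac\Lambda T}\Big\}.$$
As $T\to\infty$, we have $\xi\to0$ exactly when $\ln\ln T\ll\Lambda\ll T$.

**Proximal Learners.** For each $\gamma\ge0$, we maintain an implicit learner (Kulis and Bartlett, 2010). It starts at $y_1(\gamma)=0$ and updates by
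$$e_t(\gamma)=\min_{h}\Big\{f_t\big(y_t(\gamma)-\gamma h\big)+\frac\gamma2\|h\|^2\Big\},\qquad y_{t+1}(\gamma)=y_t(\gamma)-\gamma h_t(\gamma), \tag{4}$$
where $h_t(\gamma)\in\partial f_t(y_{t+1}(\gamma))$ is a minimizer. Put $E_t=e_1+\dots+e_t$, so that $E_t(0)=\sum_{i\le t}f_i(0)$. For the pinball loss, $y_{t+1}(\gamma)$ is $S_t$ clipped to $[y_t(\gamma)-\gamma\alpha,\ y_t(\gamma)+\gamma(1-\alpha)]$.

**Lemma 1.** *For all $t\ge0$ and $\gamma>\gamma'\ge0$,*
$$\|y_{t+1}(\gamma)-y_{t+1}(\gamma')\|^2\le2(\gamma-\gamma')\big(E_t(\gamma')-E_t(\gamma)\big). \tag{5}$$
*The function $E_t$ is continuous and nonincreasing, and $E_t(0)-E_t(\gamma)\le\gamma t^2/2$.*

**Lemma 2.** *For every run and every $\delta>0$, with $V=\|u\|+3\eta\sqrt T$,*
$$E_T(\eta+\delta)-\sum_{t=1}^Tf_t(x_t)\le\frac{V^2}{2\delta}+2V\sqrt T+\frac{\delta T}2 .$$

By Lemma 2, it suffices to compete with the one-parameter family $E_T(\gamma)$. Lemma 1 takes the place of boundedness: two learners can be far apart only when the faster one has a large lead.

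**Our Approach.** For linear losses with gradient sum $-\theta$, we have $y(\gamma)=\gamma\theta$ and $E(\gamma)=-\gamma\|\theta\|^2/2$, and (5) is an equality. This suggests treating the square root of a lead as a sum of coin flips, and betting on it. We measure leads from a level $\nu$ that is reoptimized in each round.

Let $\psi(\lambda)=\lambda^2e^\lambda/2$ and $m(\lambda)=1-\sigma^2\psi(\lambda)/(1-\lambda)$. On $(0,1/e]$, the function $m$ is decreasing with values in $(0,1)$. Take the probability measures
$$d\pi=\frac{d\gamma}{2\gamma(1+|\ln\gamma|)^2}\ \text{ on }(0,\infty),\qquad d\mu=\frac{d\lambda}{\lambda\ln^2\lambda}\ \text{ on }(0,1/e].$$
For $\nu\le E_t(0)$, define
$$\rho_t(\gamma,\nu)=\sqrt{2(\nu-E_t(\gamma))_+/\gamma},\qquad \Psi_t(\nu)=-\nu+\iint m(\lambda)^t\cosh\big(\lambda\rho_t(\gamma,\nu)\big)\,d\mu\,d\pi .$$
The hyperbolic cosine of a norm is the potential of Pinelis (1994), and $\mu$ is a prior of the kind used by Robbins (1970). Normalizing through a common level is familiar from multi-scale experts (Bubeck et al., 2017).

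> **Algorithm 1: Betting on the Learning Rate.** For $t=1,2,\dots$:
>
> 1. Let $\nu_t$ minimize $\Psi_{t-1}$ over $\nu\le E_{t-1}(0)$, and let $\gamma_t=\min\{\gamma\ge0:E_{t-1}(\gamma)\le\nu_t\}$.
> 2. With $\rho=\rho_{t-1}(\gamma,\nu_t)$, output
> $$w_t=y_t(\gamma_t)+\iint m(\lambda)^{t-1}\Big[\mathbf 1\{\rho>0\}\frac{\lambda\sinh(\lambda\rho)}{\gamma\rho}\big(y_t(\gamma)-y_t(\gamma_t)\big)+\psi(\lambda)\cosh(\lambda\rho)\,b\Big]d\mu\,d\pi .$$
> 3. Observe $f_t$ and apply (4).

A version with finitely many learners is given in Appendix A. All proofs are in Appendix B.

**Theorem 1.** *Assume (3). There is a constant $C$, depending only on $\sigma$, such that for every $T$ and every run, Algorithm 1 satisfies*
$$\sum_{t=1}^Tf_t(w_t)-\sum_{t=1}^Tf_t(x_t)\le C+(1+C\xi)\,P_T(\eta,u).$$
*Its regret against the fixed point $0$ is at most $1$.*

**The Conformal Predictor.** Regret alone does not give coverage. We therefore run Algorithm 1 on the pinball losses and add a KT bet to its output:
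$$s_t=w_t+v_t,\qquad v_t=-\frac{W_{t-1}}t\sum_{i<t}\hat g_i,\qquad \hat g_t=\alpha-\mathbf 1\{S_t>s_t\},\qquad W_t=W_{t-1}-\hat g_tv_t, \tag{6}$$
with $W_0=1$. This is the predictor of Podkopaev et al. (2024), applied to $S_t-w_t$. Adding the outputs of two learners is an idea of Cutkosky (2019); see also Angelopoulos, Candès and Tibshirani (2023).

**Theorem 2.** *Let $\sigma^2=\alpha(1-\alpha)$. For all scores $S_t\ge0$, all $T$ and all runs, the radii (6) satisfy*
$$\sum_{t=1}^T\ell(s_t,S_t)-\sum_{t=1}^T\ell(x_t,S_t)\le C+1+(1+C\xi)P_T(\eta,u).$$
*Their regret against the zero radius is at most $2$. Moreover, for a universal constant $K$,*
$$\Big|\frac1T\sum_{t=1}^T\mathbf 1\{S_t>s_t\}-\alpha\Big|\le2\sqrt{\frac{\ln\big(K\sqrt T\,(2+\sum_{t\le T}S_t)\big)}T}.$$
*In particular, (1) holds whenever $\ln(1+S_t)=o(t)$.*

For example, against OGD with $u=0$ and $\eta=T^{-a}$, $0\le a<1$, the excess loss is at most $(1-a+o(1))\,\alpha(1-\alpha)\,T^{1-a}\ln T$. SF-OGD with a fixed parameter has nonincreasing steps of order $t^{-1/2}$, so its rate is $O(T^{-1/4})$. The excess loss against it is thus $O(T^{3/4}\ln T)$, however large the scores are.

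## 3 Lower Bounds

**Optimality of Both Constants.** The next result shows that $P_T$ is the price of not tuning, to first order.

**Theorem 3.** *Fix $\alpha$, and let $\sigma^2=\alpha(1-\alpha)$. Let $\eta,u\ge0$ depend on $T$ in such a way that $\xi\to0$, and put $M=2u+5\eta\sigma\sqrt{2T\Lambda}$. Suppose that a predictor has regret $O(1)$ against the zero radius, uniformly over score sequences in $\{0,M\}^T$. Then, on some such sequence, its pinball loss exceeds that of (2) by at least $(1-o(1))P_T(\eta,u)$.*

*The predictor may know $T$, $\eta$ and $u$. It may be randomized, in which case its loss is taken in expectation.*

If $u$ and $\eta\sqrt{T\Lambda}$ are bounded, the hard scores are bounded too. The constant allowance against zero is a choice of units. Dividing the scores by $\varepsilon$ turns Theorems 2 and 3 into matching bounds for an allowance of order $\varepsilon$, with $Z/\varepsilon$ in place of $Z$ in the definition of $\Lambda$.

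**One Subgradient Is Not Enough.** Coin-betting methods (Orabona and Pál, 2016; Cutkosky and Orabona, 2018) replace each loss by its linearization at their own prediction. Call a deterministic algorithm *linearized* if $w_t$ depends only on one subgradient of $f_i$ at $w_i$ for each $i<t$, chosen by the adversary.

**Theorem 4.** *Let $\mathcal H=\mathbb R^2$. Suppose that a linearized algorithm has regret $O(1)$ against $0$, uniformly over convex $1$-Lipschitz losses. Then there are such losses on which its loss exceeds that of a run with $\eta_t\equiv1$ and $\|u\|\le T^{2/3}$ by $\Omega(T^{4/3})$.*

Against the same run, Algorithm 1 has excess loss $O(T^{7/6}\sqrt{\ln T})$.

## 4 Conclusion

Betting can compete with whole runs of gradient descent, with no bound on the domain or on the scores. For constant learning rates in the range $\ln\ln T\ll\Lambda\ll T$, we determined the cost to first order. Three questions remain open. We do not claim that the bound is sharp for each individual decreasing schedule. Nor do we claim it for scores confined to a range much smaller than $\eta\sqrt{T\Lambda}$. Finally, our predictor uses the scores themselves, and we do not know whether the coverage indicators alone suffice in one dimension.

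# Appendix

## A Omitted Details

**Finitely Many Learners.** Steps 1–4 in the proof of Theorem 1 hold for any probability measures $\pi$ on $(0,\infty)$ and $\mu$ on $(0,1/e]$. Step 5 uses only the masses of two intervals of logarithmic length $\Lambda^{-1/2}$.

Suppose that $T,\eta,\|u\|\le N$. We may then take uniform measures on geometric grids with $O(\ln^{3/2}N)$ points, covering $[N^{-2},O(N)]$ for $\gamma$ and $[N^{-1/2},1/e]$ for $\lambda$. The upper bounds hold with $\ln(eN)$ in place of $\ln(eT)$. A round costs one proximal step per grid value of $\gamma$, plus a one-dimensional convex minimization.

The point $y_t(\gamma_t)$ needs no extra learner. If $E_{t-1}(\gamma)=\nu_t$ for $\gamma=0$ or for a grid point $\gamma$, then $y_t(\gamma_t)=y_t(\gamma)$ by (5). Otherwise $\Psi_{t-1}'(\nu_t)=0$, and $y_t(\gamma_t)$ cancels from the formula for $w_t$.

**KT Betting Alone Does Not Suffice.** This example is in the spirit of the lower bounds of Jacobsen and Cutkosky (2022). Let $S_t=0$ for $t\le T/2$. Then alternate $n=\lfloor\sqrt T\rfloor$ ones with $\lceil n/\alpha\rceil$ zeros. The KT radius is $s_t=\theta_{t-1}W_{t-1}/t$, where $\theta_t=\sum_{i\le t}(\mathbf 1\{S_i>s_i\}-\alpha)$.

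On zero scores, the wealth does not increase, and $\theta_t$ falls at speed $\alpha$ until it enters $[-\alpha,1-\alpha]$, where it stays. Hence $|\theta_t|\le n+1$ throughout. For $t>T/2$, the bound $\ln(1+z)\le z$ and summation by parts give
$$\ln W_t\le\sum_{T/2<i\le t}\frac{\theta_i^2-\theta_{i-1}^2}{2i}\le\frac{(n+1)^2}T\le4 .$$
So $s_t=O(T^{-1/2})$ for $t>T/2$, and the loss is $\Omega(T)$.

OGD with $\eta=T^{-1/4}$ gets within $\eta$ of the score in $O(1/\eta)$ rounds after each change. Its loss is $O(\sqrt T/\eta+\eta T)=O(T^{3/4})$. By Theorem 2, the predictor (6) loses $O(T^{3/4}\ln T)$.

## B Proofs

### Proof of Lemma 1

Fix a round, with loss $f$. Write $y$, $z=y-\gamma h$ and $e=f(z)+\gamma\|h\|^2/2$ for the quantities in (4), with primes for $\gamma'$. Convexity gives $\langle h,z-z'\rangle\ge f(z)-f(z')\ge\langle h',z-z'\rangle$. Also,
$$\|\gamma h-\gamma'h'\|^2=(\gamma-\gamma')\big(\gamma\|h\|^2-\gamma'\|h'\|^2\big)+\gamma\gamma'\|h-h'\|^2 .$$
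Therefore
$$\|y-y'\|^2=\|z-z'\|^2+2\langle z-z',\gamma h-\gamma'h'\rangle+\|\gamma h-\gamma'h'\|^2\ge\|z-z'\|^2+2(\gamma-\gamma')(e-e').$$
Summing over rounds proves (5), and hence monotonicity.

The minimum in (4) may be restricted to $\|h\|\le1$, so it is Lipschitz in $(\gamma,y_t(\gamma))$. If $E_{t-1}$ is continuous, then so is $y_t$, by (5), and so is $E_t$. Continuity follows by induction.

Finally, $\|y_t(\gamma)\|\le\gamma(t-1)$, so $e_t(\gamma)\ge f_t(y_t(\gamma))-\gamma/2\ge f_t(0)-\gamma(t-\frac12)$. Summing gives the last claim. ∎

### Proof of Lemma 2

Put $\gamma=\eta+\delta$, $\tau=\lfloor\sqrt T\rfloor$ and $D_t=\|y_t(\gamma)-x_t\|$.

1. For $t\le\tau+1$, we have $\|x_t\|\le\|u\|+\eta\tau$. Hence
$$E_\tau(\gamma)\le E_\tau(0)\le\sum_{t\le\tau}f_t(x_t)+V\sqrt T,\qquad D_{\tau+1}\le\|u\|+(2\eta+\delta)\sqrt T .$$

2. For $t>\tau$, we have $\eta_t\le\eta$. With $z=y_{t+1}(\gamma)$ and $h=h_t(\gamma)$, convexity gives
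$$D_t^2\ge\|z-x_t\|^2+2\gamma\big(f_t(z)-f_t(x_t)\big)+\gamma^2\|h\|^2,$$
$$D_{t+1}^2\le\|z-x_t\|^2+2\eta_t\big(f_t(z)-f_t(x_t)\big)+\eta^2 .$$
Subtracting, and using $\gamma^2\ge\gamma(\gamma-\eta_t)$, we get
$$e_t(\gamma)-f_t(x_t)\le\frac{D_t^2-D_{t+1}^2+\eta^2}{2(\gamma-\eta_t)} .$$

3. The weights $1/(\gamma-\eta_t)$ are nonincreasing and at most $1/\delta$. By summation by parts, the sum over $t>\tau$ is at most
$$\frac{D_{\tau+1}^2+\eta^2T}{2\delta}\le\frac{(V+\delta\sqrt T)^2}{2\delta}=\frac{V^2}{2\delta}+V\sqrt T+\frac{\delta T}2.$$
Adding the bound of step 1 completes the proof. ∎

### Proof of Theorem 1

**1. The algorithm is well defined.** By Lemma 1, $\rho_t\le t$ whenever $\nu\le E_t(0)$. So $\Psi_t$ is finite and continuous there, and it tends to $\infty$ as $\nu\to-\infty$. Let $\Phi_t$ be its minimum. Note that $\Phi_0=1$.

Fix $t$, and abbreviate $E=E_{t-1}$, $y=y_t$, $\nu=\nu_t$ and $\rho=\rho_{t-1}(\gamma,\nu)$. The map $x\mapsto\cosh(\lambda\sqrt{2x_+/\gamma})$ is convex, being a power series in $x_+$ with nonnegative coefficients. If $\nu<E(0)$, the right derivative of $\Psi_{t-1}$ at $\nu$ is nonnegative. The difference quotients are monotone, so we may differentiate under the integral:
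$$\iint_{\{E(\gamma)\le\nu\}}m^{t-1}\frac{\lambda\sinh(\lambda\rho)}{\gamma\rho}\,d\mu\,d\pi\ge1. \tag{7}$$
Here $\sinh(\lambda\rho)/\rho$ means $\lambda$ when $\rho=0$.

Thus the set $\{\gamma:E(\gamma)\le\nu\}$ is nonempty, as it also is when $\nu=E(0)$. By Lemma 1, it equals $[\gamma_t,\infty)$, and $E(\gamma_t)=\nu$. Moreover, (7) holds whenever $\gamma_t>0$.

For $\gamma>\gamma_t$, put $d=y(\gamma)-y(\gamma_t)$. By (5),
$$\|d\|^2\le(\gamma-\gamma_t)\gamma\rho^2\le\gamma^2\rho^2. \tag{8}$$
Hence the integrand defining $w_t$ is bounded.

**2. A candidate for the next level.** Take $g\in\partial f_t(w_t)$. Replacing $f_t$ in (4) by its affine minorant at $w_t$ gives
$$E_t(\gamma)\ge\tilde E(\gamma):=E(\gamma)+f_t(w_t)+\langle g,y(\gamma)-w_t\rangle-\frac\gamma2\|g\|^2 .$$
Set $\nu^+=\tilde E(\gamma_t)$. For $\gamma<\gamma_t$, inequality (5) gives
$$\tilde E(\gamma)-\nu^+\ge\frac{\|y(\gamma)-y(\gamma_t)+(\gamma_t-\gamma)g\|^2}{2(\gamma_t-\gamma)}\ge0 .$$
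So $\nu^+\le E_t(0)$, and $\rho^+:=\rho_t(\gamma,\nu^+)$ vanishes for $\gamma\le\gamma_t$.

For $\gamma>\gamma_t$, put $\beta=\sqrt{1-\gamma_t/\gamma}$. By (8), there is $\Theta\in\mathcal H\times\mathbb R$ with first component $d/(\gamma\beta)$ and norm $\rho$. Then
$$\frac2\gamma\big(\nu^+-\tilde E(\gamma)\big)=\rho^2-\frac2\gamma\langle g,d\rangle+\beta^2\|g\|^2=\|\Theta-(\beta g,0)\|^2 ,$$
and hence $\rho^+\le\|\Theta-(\beta g,0)\|$.

**3. The one-step inequality.** The Hessian of $\Theta\mapsto\cosh(\lambda\|\Theta\|)$ has eigenvalues $\lambda^2\cosh(\lambda\|\Theta\|)$ and $\lambda\sinh(\lambda\|\Theta\|)/\|\Theta\|$, and the first is the larger. The function changes by a factor of at most $e^\lambda$ over a unit distance. Put
$$F=\cosh(\lambda\rho),\qquad a=\frac{\lambda\sinh(\lambda\rho)}{\gamma\rho}\langle g,d\rangle .$$
Taylor's theorem and (8) give
$$\cosh(\lambda\rho^+)\le F-a+\beta^2\|g\|^2\psi F,\qquad |a|\le\lambda F. \tag{9}$$
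For $\gamma\le\gamma_t$, set $a=\beta=0$ and $F=1$, so that (9) still holds.

Next, we have
$$\frac{\gamma_t}2\le\iint m^{t-1}(1-\beta^2)\psi F\,d\mu\,d\pi. \tag{10}$$
This is trivial if $\gamma_t=0$. Otherwise, multiply (7) by $\gamma_t/2$ and use $\lambda\sinh(\lambda\rho)/\rho\le\lambda^2F\le2\psi F$.

By the definitions of $\nu^+$ and $w_t$,
$$f_t(w_t)-\nu^+=-\nu+\frac{\gamma_t}2\|g\|^2+\iint m^{t-1}\big(a+\langle b,g\rangle\psi F\big)\,d\mu\,d\pi .$$
Combining this with $\Phi_t\le\Psi_t(\nu^+)$, (9), (10) and $m\le1$, we obtain
$$f_t(w_t)+\Phi_t\le-\nu+\iint m^{t-1}\Big[mF+(1-m)a+\big(\|g\|^2+\langle b,g\rangle\big)\psi F\Big]d\mu\,d\pi .$$
By (3), the bracket is at most $F\,(m+(1-m)\lambda+\sigma^2\psi)$, which equals $F$ by the choice of $m$. Thus $f_t(w_t)+\Phi_t\le\Phi_{t-1}$, and
$$L:=\sum_{t=1}^Tf_t(w_t)\le1-\Phi_T. \tag{11}$$
Since $\Phi_T\ge-E_T(0)$, the regret against $0$ is at most $1$.

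**4. Regret against one proximal learner.** Take intervals $I=[\gamma,\gamma']$ and $J=[\lambda,\lambda']$ of positive mass, and any $B\ge3$ with
$$B\ge\ln\frac{\gamma'}{\lambda^2\pi(I)\mu(J)}+T\ln\frac1{m(\lambda')} .$$
We claim that
$$L-E_T(\gamma)\le1+\frac{\gamma'}{2\lambda^2}\big(B+\ln(4B)\big)^2. \tag{12}$$

Let $\nu$ minimize $\Psi_T$, and put $z=\lambda\sqrt{2(\nu-E_T(\gamma))_+/\gamma'}$. Since $E_T$ is nonincreasing, the integrand of $\Psi_T$ is at least $m(\lambda')^Te^z/2$ on $I\times J$. So (11) gives
$$L-E_T(\gamma)\le1+\frac{\gamma'}{2\lambda^2}\big(z^2-e^{z-B}\big).$$
Let $z_0=B+\ln(4B)\le2B$. If $z\le z_0$, the claim follows. If $z=z_0+s$ with $s>0$, then $e^{z-B}=4Be^s\ge2z_0s+s^2$, and it follows again.

**5. Choice of parameters.** Implied constants depend only on $\sigma$.

Suppose first that $\Lambda>\sigma^2T/200$. Then $\xi$ is bounded below by a positive constant. We have $\|x_t\|\le\|u\|+\eta T$ for $t\le T$, because the steps are nonincreasing. So the excess loss is at most $1+\|u\|T+\eta T^2=1+O(P_T)$, which suffices.

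Otherwise, take $V$ from Lemma 2, and set
$$\lambda=\sqrt{\frac{2\Lambda}{\sigma^2T}},\qquad \delta=\max\Big\{\frac V{\sigma\sqrt{2T\Lambda}},\frac1{T\Lambda}\Big\},\qquad \gamma=\eta+\delta,\qquad \frac{\gamma'}\gamma=\frac{\lambda'}\lambda=e^{1/\sqrt\Lambda}.$$
Then $T^{-1/2}\le\lambda\le0.1$, $\lambda'<1/e$ and $T^{-2}\le\gamma=O((1+Z)/T)$. The densities of the priors give
$$\pi(I)\ge\frac1{2\sqrt\Lambda\,(2+|\ln\gamma|)^2},\qquad \mu(J)\ge\frac1{\sqrt\Lambda\,\ln^2\lambda}.$$
Consequently,
$$\ln\frac1{\pi(I)\mu(J)}=O(\xi\Lambda),\qquad \ln\frac{\gamma'}{\lambda^2}\le\Lambda+O(1),\qquad T\ln\frac1{m(\lambda')}=(1+O(\xi))\Lambda .$$
We may therefore take $B=(2+O(\xi))\Lambda$, and (12) becomes
$$L-E_T(\gamma)\le1+(1+O(\xi))(\eta+\delta)\sigma^2T\Lambda .$$

Now add the bound of Lemma 2. We have
$$\delta\sigma^2T\Lambda+\frac{V^2}{2\delta}\le\sigma V\sqrt{2T\Lambda}+1=\sigma\|u\|\sqrt{2T\Lambda}+3\sigma\eta T\sqrt{2\Lambda}+1 .$$
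The terms $3\sigma\eta T\sqrt{2\Lambda}$, $2V\sqrt T$ and $\delta T/2$ are all $O(1+P_T/\sqrt\Lambda)$. The excess loss is thus at most $O(1)+(1+O(\xi))P_T$. ∎

### Proof of Theorem 2

Since $\hat g_t$ is a subgradient at $s_t$, we have $\ell(s_t,S_t)\le\ell(w_t,S_t)+\hat g_tv_t$. Hence
$$0\le\sum_{t\le T}\ell(s_t,S_t)\le\sum_{t\le T}\ell(w_t,S_t)+1-W_T. \tag{13}$$
For arbitrary coins in $[-1,1]$, the KT wealth satisfies (Orabona and Pál, 2016)
$$W_T\ge\frac1{K\sqrt T}\exp\Big(\frac{(\sum_{t\le T}\hat g_t)^2}{4T}\Big).$$
In particular $W_T>0$, so both regret bounds follow from (13) and Theorem 1.

For coverage, we bound the wealth by the scores, as in Podkopaev et al. (2024) and Liu et al. (2026). Theorem 1 gives $\sum_t\ell(w_t,S_t)\le1+\sum_tS_t$, so (13) gives $W_T\le2+\sum_tS_t$. The coverage error equals $|\sum_t\hat g_t|/T$, and comparing the two bounds on $W_T$ completes the proof. ∎

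### Proof of Theorem 3

We adapt the random-coin argument for fixed comparators (Streeter and McMahan, 2012). Let the scores be i.i.d., equal to $M$ with probability $\alpha$ and to $0$ otherwise. Put $c_t=\mathbf 1\{S_t=M\}-\alpha$, $\theta_t=\sum_{i\le t}c_i$ and $A=\sigma\sqrt{2T\Lambda}$. Since $\xi\to0$, we have $\Lambda\sim\ln Z$, $\sqrt T\ll A\ll T$ and $Z=o(P_T)$.

1. Fix $\kappa\in(0,1)$. Let $\mathcal A$ be the event that $\theta_T\ge(1-\kappa)A$ and $\max_{t\le T}|\theta_t|\le2A$. We use two standard facts. The moderate deviation principle states that $\ln\mathbb P(\theta_T\ge x)\sim-x^2/(2\sigma^2T)$ when $\sqrt T\ll x\ll T$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). Freedman's (1975) inequality states that $\mathbb P(\max_{t\le T}|\theta_t|\ge x)\le2\exp(-x^2/(2\sigma^2T+2x/3))$. For large $T$, they give
$$\mathbb P(\mathcal A)\ge e^{-((1-\kappa)^2+o(1))\Lambda}-2e^{-(4-o(1))\Lambda}\ge e^{-(1-\kappa)\Lambda}.$$

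2. Let $G$ be the loss of the zero radius minus that of the predictor, averaged over the predictor's randomization. Zero minimizes the expected pinball loss, so $\mathbb EG\le0$. By assumption, $G\ge-k$ for a constant $k>0$. So some sequence in $\mathcal A$ has $G\le k/\mathbb P(\mathcal A)\le Z$, for large $T$. Fix this sequence.

3. Let $g_t=\alpha-\mathbf 1\{S_t>x_t\}$ along (2). If $0\le x_t<M$, then $-g_t=c_t$. If $x_t<0$, then $-g_t=1-\alpha\ge c_t$ and $x_{t+1}\le\eta$. By induction, summing from the last negative iterate or from the start, we get $x_t\le\max\{u,\eta\}+4\eta A<M$ for all $t\le T$.

4. In both cases of step 3, $\ell(0,S_t)-\ell(x_t,S_t)=-g_tx_t$. Put $Q=-\sum_{t\le T}g_t$, so that $Q\ge\theta_T\ge(1-\kappa)A$. The gain of OGD over the zero radius is
$$-\sum_{t\le T}g_tx_t=uQ+\frac\eta2\Big(Q^2-\sum_{t\le T}g_t^2\Big)\ge(1-\kappa)^2P_T-Z .$$

The excess loss is therefore at least $(1-\kappa)^2P_T-2Z$. Since $\kappa$ was arbitrary, the theorem follows. ∎

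### Proof of Theorem 4

Let $k>0$ bound the regret against $0$, let $T$ be large, and put $n=\lfloor T^{2/3}\rfloor$.

**1. The algorithm stays near the origin.** Let $c_t$ be i.i.d. uniform on $\{\pm\frac14\}$, and give the algorithm the subgradients $g_t=(0,-c_t)$. Put $W_t=k-\sum_{i\le t}\langle g_i,w_i\rangle$. Consider linear losses with gradients $g_1,\dots,g_{t-1}$, then a unit vector along $w_t$, and then zeros. The regret bound on this sequence gives $\|w_t\|\le W_{t-1}$. So $W$ is a nonnegative martingale. By Ville's inequality, $\max_tW_t\le2k$ with probability at least $1/2$.

**2. A profitable path.** Divide time into $\lfloor T/n\rfloor$ blocks of length $n$. In round $i=0,\dots,n-1$ of a block, let $r_t=\pm\frac14\min\{i,n-i\}$. Use one sign per block, chosen so that the block sum of $c_tr_t$ is nonnegative. Put $r_t=0$ after the last block.

Then $|r_{t+1}-r_t|\le\frac14$ and $|r_t|\le n/8$. Also, $\Gamma_t:=\sum_{i\le t}c_ir_i\ge-n^2/32$ for all $t$. The block sums are i.i.d. with variance $O(n^3)$ and, by Khintchine's inequality, mean $\Omega(n^{3/2})$. By Chebyshev's inequality, $\Gamma_T=\Omega(T\sqrt n)$ with probability tending to one. Fix an outcome on which this holds and $\max_tW_t\le2k$.

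**3. The path is a run.** We construct $x_t=(p_t,r_t)$ with $p_t\ge n/2$, starting from $u=(n,0)$. Let $v_t$ be the vector orthogonal to $x_t-w_t$ whose second coordinate is $r_{t+1}-r_t-c_t$. Its first coordinate has absolute value at most $\frac12(n/8+2k)/(n/2-2k)\le\frac12$.

Put $\tilde g_t=g_t-v_t$ and $x_{t+1}=x_t-\tilde g_t$. Then $\|v_t\|\le1$, $\|\tilde g_t\|\le1$, and the second coordinate of $x_{t+1}$ is $r_{t+1}$. Moreover,
$$\|x_{t+1}\|^2\ge\|x_t\|^2+2c_tr_t+2\langle v_t,w_t\rangle\ge\|x_t\|^2+2c_tr_t-4k .$$
Hence $p_{t+1}^2\ge n^2-n^2/16-4kT-n^2/64\ge n^2/4$. Since $|p_{t+1}-p_t|\le\frac12$, we get $p_{t+1}\ge n/2$, and the construction continues.

Define $f_t(x)=\max\{\langle g_t,x-w_t\rangle,\langle\tilde g_t,x-w_t\rangle\}$, which is convex and $1$-Lipschitz. Its two pieces agree at $w_t$ and at $x_t$. Thus $g_t\in\partial f_t(w_t)$ and $\tilde g_t\in\partial f_t(x_t)$. On these losses, the algorithm outputs $(w_t)$, and $(x_t)$ is a run with unit steps. The excess loss is
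$$\sum_{t\le T}\langle g_t,w_t-x_t\rangle=k-W_T+\Gamma_T=\Omega(T^{4/3}).\qquad∎$$
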